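# Optimal control of quasi-variational systems with pointwise constraints: a monotonicity criterion in place of compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study control problems whose state $y:\Omega\to\mathbb R^N$ solves a quasi-variational inequality with the pointwise constraint $z(x)\in C(y(x))$. One symmetric linear elliptic operator acts on all the components, and $C$ is any continuous convex-valued map whose values contain a fixed ball around the origin. We replace Mosco continuity by a finite-dimensional condition, expressed through monotone vector fields. In every dimension it gives existence of states, weak closedness of the control-to-state map and existence of optimal controls. Semicoercive operators are allowed under a sign condition on the load. If the fixed point set of $C$ is convex or Lipschitz, the condition is also necessary for closedness, or for existence of optimal controls, to hold on all domains. A single non-Lipschitz domain in $\mathbb R^3$, independent of $C$ and $N$, suffices as a test. Without the condition, the three positive results hold for a relaxed inequality.

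**Keywords** Optimal control · Quasi-variational inequalities · Pointwise constraints · Monotone vector fields · Relaxation

## 1 Introduction

The direct method gives an optimal control as soon as weak limits of states are states. For a variational inequality this follows from the monotonicity of the operator. For a quasi-variational inequality (QVI) the test functions change with the state, and an assumption on the constraint is needed. We consider

$$(\mathcal P)\qquad \min\{J(y,u):\ y\in\mathcal T(u),\ u\in U_{ad}\},$$

where $\mathcal T(u)$ is the set of solutions of

$$y\in K(y),\qquad \langle Ay-Bu,z-y\rangle\ge0\quad\forall z\in K(y).$$

Adly, Bergounioux and Ait Mansour [1] solved $(\mathcal P)$ when $A$ is strongly monotone, $0\in K(y)$, and $K(y_n)$ Mosco-converges to $K(y)$ whenever $y_n\rightharpoonup y$. They observed that this compactness assumption leaves out pointwise constraints, and asked whether a monotonicity assumption could replace it. They also raised the case of semicoercive operators.

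We answer this question for the constraints

$$K(y)=\{z:\ z(x)\in C(y(x))\ \text{a.e.}\},\qquad C:\mathbb R^N\rightrightarrows\mathbb R^N .$$

Let $D=\{a: a\in C(a)\}$, and let $\mathcal N(a)$ be the normal cone to $C(a)$ at $a\in D$. A field $X\in C^1(\mathbb R^N;\mathbb R^N)$ is called *admissible* if

$$X'(a)h\cdot h\ge0\quad\text{and}\quad X(a)\cdot\nu\ge0\qquad\forall a\in D,\ h\in\mathbb R^N,\ \nu\in\mathcal N(a).\tag{1.1}$$

The monotonicity assumption is the following.

**(M)** *For every $b\in D$ and every $c\in\operatorname{int}C(b)$, there is an admissible field with $X(b)=b-c$.*

If $C$ is constant, one can take $X(a)=a-c$.

**Main Theorem** *Let $C$ be lower semicontinuous, with closed graph and with convex values that contain a fixed ball around $0$. Assume that $D$ is regular in the sense of Definition 3, for instance convex or Lipschitz. The following are equivalent.*

- (a) *Condition (M) holds.*
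- (b) *For every domain and every symmetric diagonal operator as in Sect. 2.1, weak limits of solutions with strongly convergent loads are solutions.*
- (c) *For all these domains and operators, $(\mathcal P)$ has a solution whenever its data satisfy the assumptions of Sect. 5.1.*
- (d) *The conclusion of (c) holds for the costs $\|y-z_d\|_{L^2}^2+\|u\|^2$ and the Neumann operator $-\Delta+I$ on one bounded domain $\Omega_*\subset\mathbb R^3$, which is independent of $C$ and $N$.*

*Moreover, (a) implies (b) and (c) without any regularity of $D$.*

Thus (M) is the weakest assumption on $C$ that works independently of the domain. The domain $\Omega_*$ is not Lipschitz, and we do not claim that (M) is necessary on each smooth domain.

The necessity comes from a duality. If (M) fails, there are networks of stretched strings in $D$, nearly in equilibrium with the reactions of the constraint, which transmit a forbidden force to one point. Many small copies of these networks then produce a spurious reaction in the weak limit.

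Section 2 sets up the problem and its relaxation. Existence of states is proved in Sect. 3. Section 4 contains the stability theorem and its converse. In Sect. 5 we return to $(\mathcal P)$ and test (M) on several classes of constraints.

## 2 The quasi-variational inequality with pointwise constraints

### 2.1 Setting of the problem

Let $\Omega\subset G$ be bounded open subsets of $\mathbb R^d$, with $\Omega$ connected. Let $V$ be the closure in $H^1(\Omega)^N$ of the restrictions of $C_c^\infty(G)^N$. The choice $G=\Omega$ gives Dirichlet conditions, $G\supset\overline\Omega$ gives Neumann conditions, and other choices give mixed ones. We assume that $V$ is compactly embedded in $L^2(\Omega)^N$. The operator is

$$\langle Ay,z\rangle=\int_\Omega\Big(\sum_{i,j}\kappa_{ij}\,\partial_iy\cdot\partial_jz+\kappa_0\,y\cdot z\Big)dx .$$

Its coefficients are scalar, bounded and measurable, $(\kappa_{ij})$ is symmetric and uniformly positive definite, and $\kappa_0\ge0$. The kernel of $A$ consists of constants and may be nontrivial.

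The constraint may depend on a parameter in a compact metric space $P$. We write $\mathbb B_R$ for the closed ball of radius $R$ centred at $0$. Throughout we assume:

**(H)** $C:P\times\mathbb R^N\rightrightarrows\mathbb R^N$ is lower semicontinuous, has closed graph and convex values, and $\mathbb B_r\subset C(p,a)$ for some $r>0$ and all $(p,a)$.

The sets $D(p)$ and $\mathcal N(p,a)$ are defined as in Sect. 1. We omit $p$ when there is a single constraint. Assumption (H) has two consequences:

$$\nu\cdot a\ge r|\nu|\qquad\forall a\in D(p),\ \nu\in\mathcal N(p,a),\tag{2.1}$$

$$\{(p,a,c):\ c\in\operatorname{int}C(p,a)\}\ \text{is open}.\tag{2.2}$$

For (2.2), surround $c$ by a simplex in $C(p,a)$ and apply lower semicontinuity to its vertices.

For $\theta\in C(\overline G;P)$, put

$$K(y,\theta)=\{z\in V:\ z(x)\in C(\theta(x),y(x))\text{ a.e. in }\Omega\}.$$

Given $f\in V'$, we denote by $\mathcal S(f,\theta)$ the set of solutions of

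$$y\in K(y,\theta),\qquad\langle Ay-f,z-y\rangle\ge0\quad\forall z\in K(y,\theta).\tag{2.3}$$

The controls belong to a Hilbert space $U$, and $B:U\to V'$ is linear and compact. Let $\Theta:V\times U\to C(\overline G;P)$ be sequentially continuous from weak to uniform convergence. We set

$$\mathcal T(u)=\{y:\ y\in\mathcal S(Bu,\Theta(y,u))\}.$$

Through $\Theta$, the constraint may depend on $x$, on the control, and in a compact nonlocal way on the state.

Earlier results on such problems rest mainly on compactness, smallness or order. Weak Mosco continuity is used in [1] and by Kanzow and Steck [12]. Wachsmuth [15] treats translated sets $K_0+m(y)$ when $A(I-m)^{-1}$ is strongly monotone and Lipschitz, in particular when $m$ has a small Lipschitz constant. The order methods of [5] apply to increasing obstacle maps. With further homogeneity or concavity assumptions, they give stability of the extremal solutions [2, 3, 9]. For the related problem of obliquely reflected backward equations, Chassagneux and Richou [8] assume a convex domain and a uniform angle condition. We know of no earlier necessary and sufficient condition for elliptic systems with general convex pointwise constraints.

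Several of our tools have predecessors. Testing a diagonal system with a function of its solution is classical [11]. The duality between webs under tension and monotone displacements, and its link with nonexpansive maps, appear in the work of Bouchitté, Mattei, Milton and Seppecher [6]. There the forces are prescribed at finitely many points, whereas our web is confined to $D$ and its reactions are unknown. A similar duality between martingales and convex functions is studied by Kendall [13]. The use of thin conductors to imitate networks is familiar in homogenization [7].

### 2.2 Monotone fields

We write $M\ge0$ when $Mh\cdot h\ge0$ for all $h$, whether or not $M$ is symmetric. A field is *admissible on* $D_R=D\cap\mathbb B_R$ if (1.1) holds for $a\in D_R$. For $b\in D$ we define the *relaxed normal cone*

$$\widehat{\mathcal N}(b)=\{\xi:\ \xi\cdot X(b)\ge0\text{ for every admissible }X\}\supset\mathcal N(b).$$

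**Definition 1** Let $O\subset P$ be open. A *test field over* $O$ is a map $Z\in C^1(\mathbb R^N;\mathbb R^N)$, bounded together with its derivative, such that

$$Z'(a)\ge0,\qquad a-Z(a)\in C(p,a)\qquad\forall p\in O,\ a\in D(p).$$

A test field is admissible for each $C(p,\cdot)$ with $p\in O$. The next lemma gives an approximate converse.

**Lemma 1** *Let $0<R_1<R$ and $\delta>0$. Let $X$ be admissible for $C(p_0,\cdot)$ on $D(p_0)\cap\mathbb B_R$. Then some test field over a neighbourhood of $p_0$ coincides on $\mathbb B_{R_1}$ with a positive multiple of $X+\delta\,\mathrm{id}$.*

*Proof* Put $Y=X+\delta\,\mathrm{id}$ and let $a\in D(p_0)\cap\mathbb B_R$. Then $Y'(a)\ge\delta I$. By (2.1), $Y(a)\cdot\nu>0$ for every nonzero $\nu\in\mathcal N(p_0,a)$. It follows that $a-\tau Y(a)\in\operatorname{int}C(p_0,a)$ for some $\tau>0$. Otherwise, separation would give a nonzero normal $\nu$ with $Y(a)\cdot\nu\le0$.

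The set $\{(p,a):a\in D(p)\cap\mathbb B_R\}$ is compact. By (2.2), a finite covering and convexity, there are an open neighbourhood $O$ of $p_0$ and $\tau_0>0$ such that

$$Y'(a)\ge0,\qquad a-\tau Y(a)\in C(p,a)$$

for $p\in O$, $a\in D(p)\cap\mathbb B_R$ and $0\le\tau\le\tau_0$.

Take $R_1<R_2<R$ and a smooth cutoff $0\le\chi\le1$, equal to $1$ on $\mathbb B_{R_2}$ and supported in $\mathbb B_R$. Let $\beta$ be smooth and bounded, with $\beta=0$ on $[0,R_1]$ and $0<\beta'\le1$ on $(R_1,\infty)$. Put $Y_0(a)=\beta(|a|)a/|a|$. Then $Y_0'\ge0$ everywhere, and $Y_0'$ is uniformly positive definite for $R_2\le|a|\le R$.

Hence, for large $\Lambda$, the field $Z=t(\chi Y+\Lambda Y_0)$ satisfies $Z'\ge0$ on $D(p)$ for all $p\in O$ and $t>0$. Choose $t$ with $2t\le\tau_0$ and $2t\Lambda\le1$. For $a\in D(p)$, the point $a-Z(a)$ is the midpoint of $a-2t\chi(a)Y(a)$ and a point of $[0,a]$. Both belong to $C(p,a)$. □

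**Lemma 2**

- (i) *If $\xi\in\widehat{\mathcal N}(b)$, $R>|b|$ and $X$ is admissible on $D_R$, then $\xi\cdot X(b)\ge0$.*
- (ii) *Condition (M) holds if and only if $\widehat{\mathcal N}(b)=\mathcal N(b)$ for all $b\in D$.*

*Proof* For (i), apply Lemma 1 with $R_1>|b|$ and let $\delta\to0$.

Under (M), every $\xi\in\widehat{\mathcal N}(b)$ satisfies $\xi\cdot(b-c)\ge0$ for all $c\in\operatorname{int}C(b)$, so $\xi\in\mathcal N(b)$. Conversely, the values at $b$ of the admissible fields form a convex cone. If $\widehat{\mathcal N}(b)=\mathcal N(b)$, the bipolar theorem shows that its closure contains the open set $b-\operatorname{int}C(b)$. A convex subset of $\mathbb R^N$ contains the interior of its closure, so (M) follows. □

### 2.3 Relaxed solutions

**Definition 2** A *test pair for* $\theta$ consists of a test field $Z$ over some $O$ and a function $0\le\varphi\in C_c^1(G)$ with $\theta(\operatorname{supp}\varphi)\subset O$. A *relaxed solution* is a function $y\in K(y,\theta)$ such that

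$$\langle Ay-f,\varphi Z(y)\rangle\le0\quad\text{for every test pair}.\tag{2.4}$$

We write $\widehat{\mathcal S}(f,\theta)$ for the set of relaxed solutions, and define $\widehat{\mathcal T}(u)$ accordingly.

**Proposition 1**

- (i) $\mathcal S(f,\theta)\subset\widehat{\mathcal S}(f,\theta)$.
- (ii) *Equality holds if $C(p,\cdot)$ satisfies (M) for every $p\in\theta(\overline G)$.*
- (iii) *Every relaxed solution satisfies $\langle Ay-f,y\rangle\le0$.*

*Proof* (i) We may assume $\varphi\le1$. Then $y-\varphi Z(y)\in K(y,\theta)$.

(ii) Let $y$ be a relaxed solution and let $z\in K(y,\theta)$. Fix $0<\lambda<1$ and $0\le\eta\in C_c^\infty(\mathbb R^{2N}\setminus\{0\})$. The set

$$\mathcal K=\{(x,b,c)\in\overline G\times\operatorname{supp}\eta:\ b,c\in C(\theta(x),b)\}$$

is compact. Let $(x_0,b_0,c_0)\in\mathcal K$. By (H), $\lambda c_0$ is interior to a simplex with vertices $c^0,\dots,c^N$ in $\operatorname{int}C(\theta(x_0),b_0)$. Choose admissible fields with $X_j(b_0)=b_0-c^j$. For small $\delta$, the point $b_0-\lambda c_0$ is interior to the simplex with vertices $X_j(b_0)+\delta b_0$.

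Lemma 1 and barycentric coordinates now give test fields $Z_j$ over a neighbourhood of $\theta(x_0)$, and positive $C^1$ functions $\alpha_j$, such that

$$b-\lambda c=\sum_j\alpha_j(b,c)Z_j(b)\quad\text{near }(b_0,c_0).$$

By a partition of unity on $\mathcal K$ we obtain a finite sum

$$\eta(b,c)(b-\lambda c)=\sum_k\Psi_k(x,b,c)Z_k(b)\qquad\text{for }x\in\overline G,\ b,c\in C(\theta(x),b).$$

Here $Z_k$ is a test field over an open set $O_k$, the function $\Psi_k\ge0$ is of class $C_c^1$, and $\Psi_k(x,0,0)=0$. Moreover, $\theta(x)\in O_k$ whenever $x\in\overline G$ lies in the projection of $\operatorname{supp}\Psi_k$.

Let $y_l,z_l\in C_c^\infty(G)^N$ converge to $y,z$ in $V$ and almost everywhere. Then $Z_k$ and $\varphi_l=\Psi_k(\cdot,y_l,z_l)$ form a test pair. The functions $\varphi_lZ_k(y)$ are bounded in $V$ and converge almost everywhere, hence weakly. Passing to the limit in (2.4) and summing over $k$, we get

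$$\langle Ay-f,\eta(y,z)(y-\lambda z)\rangle\le0 .$$

Take $\eta_l(s)=\zeta(s/l)-\zeta(ls)$, where $\zeta\in C_c^\infty(\mathbb R^{2N})$ is radially nonincreasing and equals $1$ near $0$. Since $|s||\nabla\eta_l(s)|$ is uniformly bounded, $\eta_l(y,z)(y-\lambda z)\rightharpoonup y-\lambda z$ in $V$. Letting $l\to\infty$ and then $\lambda\to1$ gives (2.3).

(iii) Repeat this argument with $z=0$, restricting $\mathcal K$ to $c=0$. The vertices $c^j$ can be taken in $\mathbb B_r$. The fields $X_j(a)=a-c^j$ are then admissible, so (M) is not needed. □

## 3 Existence of solutions to problem (2.3)

We begin with the lemma that replaces Mosco convergence.

**Lemma 3** *Let $y_n\rightharpoonup y$ in $V$, $f_n\to f$ in $V'$ and $\theta_n\to\theta$ uniformly, with $y_n\in K(y_n,\theta_n)$. Then $y\in K(y,\theta)$. Every test pair for $\theta$ is a test pair for $\theta_n$ when $n$ is large, and*

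$$\langle Ay-f,\varphi Z(y)\rangle\le\liminf_n\langle Ay_n-f_n,\varphi Z(y_n)\rangle .$$

*Proof* The assertion on test pairs follows from the compactness of $\theta(\operatorname{supp}\varphi)$. Pass to a subsequence which realizes the lower limit and converges almost everywhere. Since $C$ has closed graph, $y\in K(y,\theta)$.

We have $\varphi Z(y_n)\rightharpoonup\varphi Z(y)$ in $V$ and $Z(y_n)\to Z(y)$ in $L^2$. So all terms converge, except possibly

$$\int_\Omega\varphi\sum_{i,j}\kappa_{ij}\,\partial_iy_n\cdot Z'(y_n)\partial_jy_n=\int_\Omega M_n\nabla y_n\cdot\nabla y_n .$$

Because $\kappa$ is symmetric, we can take $M_n=\varphi\,\kappa\otimes\operatorname{sym}Z'(y_n)$. These matrices are symmetric, nonnegative and uniformly bounded. They converge almost everywhere to the corresponding matrix for $y$. It remains to integrate

$$M_n\nabla y_n\cdot\nabla y_n\ge2M_n\nabla y\cdot\nabla y_n-M_n\nabla y\cdot\nabla y$$

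and to note that $M_n\nabla y$ converges strongly in $L^2$. □

For semicoercive operators we use a recession condition of the usual kind [4]. Let $D^\infty$ be the set of limits of sequences $t_na_n$, with $t_n\to0^+$ and $a_n\in\bigcup_pD(p)$. A load $f$ is *compatible* if

$$\langle f,e\rangle<0\quad\text{for every nonzero }e\in\ker A\text{ with value in }D^\infty .$$

Every load is compatible if $A$ is coercive or if $\bigcup_pD(p)$ is bounded.

**Lemma 4** *Let $f_n\to f$, with $f$ compatible. If $y_n\in K(y_n,\theta_n)$ and $\langle Ay_n-f_n,y_n\rangle\le0$, then $(y_n)$ is bounded in $V$.*

*Proof* Otherwise, along a subsequence, $\|y_n\|\to\infty$ and $e_n=y_n/\|y_n\|$ converges to some $e$ weakly, in $L^2$ and almost everywhere. We have

$$0\le\|y_n\|\,\langle Ae_n,e_n\rangle\le\langle f_n,e_n\rangle .$$

Thus $\langle Ae_n,e_n\rangle\to0$, so $\nabla e_n\to0$ in $L^2$ and $e_n\to e$ in $V$. Then $e$ is a nonzero element of $\ker A$ with value in $D^\infty$, and $\langle f,e\rangle\ge0$. This contradicts compatibility. □

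**Theorem 1** *Assume (H), and let $Bu$ be compatible. Then $\widehat{\mathcal T}(u)\ne\emptyset$. If every $C(p,\cdot)$ satisfies (M), then $\mathcal T(u)\ne\emptyset$.*

*Proof* Put $f=Bu$. Fix $q>\max(d,2)$ and let $V_q=W_0^{1,q}(G)^N$. This space is compactly embedded in $C(\overline G)^N$, and restriction maps it continuously into $V$.

*Step 1: a regularized problem.* For $\varepsilon>0$ and $w\in V_q$, let $T(w)$ be the unique minimizer of

$$I_\varepsilon(z)=\frac12\langle Az,z\rangle-\langle f,z\rangle+\frac\varepsilon q\int_G|\nabla z|^q$$

on the closed convex set

$$K_q(w)=\{z\in V_q:\ z(x)\in C(\Theta(w,u)(x),w(x))\ \ \forall x\in\overline G\}.$$

Since $0\in K_q(w)$, the map $T$ takes its values in $\{I_\varepsilon\le0\}$. This set is convex, and it is compact and metrizable for the weak topology.

Let $w_n\rightharpoonup w$, and let $\bar y$ be a weak cluster point of $T(w_n)$. Uniform convergence gives $\bar y\in K_q(w)$. If $z\in K_q(w)$ and $0<\lambda<1$, then (H), (2.2) and the compactness of $\overline G$ give $\lambda z\in K_q(w_n)$ for large $n$. Hence $I_\varepsilon(\bar y)\le I_\varepsilon(\lambda z)$. Letting $\lambda\to1$ shows that $\bar y=T(w)$.

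So $T$ is weakly continuous. As in [1], the Schauder–Tychonoff theorem gives a fixed point $y_\varepsilon$. It satisfies

$$\langle Ay_\varepsilon-f,y_\varepsilon-z\rangle+\varepsilon\int_G|\nabla y_\varepsilon|^{q-2}\nabla y_\varepsilon\cdot\nabla(y_\varepsilon-z)\le0\quad\forall z\in K_q(y_\varepsilon).\tag{3.1}$$

*Step 2: the limit $\varepsilon\to0$.* Take $z=0$ in (3.1). By Lemma 4, $y_\varepsilon$ is bounded in $V$, and then $\varepsilon\int_G|\nabla y_\varepsilon|^q$ is bounded. Let $y_\varepsilon\rightharpoonup y$ in $V$ along a sequence.

Let $(Z,\varphi)$ be a test pair for $\Theta(y,u)$, with $\varphi\le1$. For small $\varepsilon$ we may take $z=y_\varepsilon-\varphi Z(y_\varepsilon)$ in (3.1). The part of the integral that contains $Z'(y_\varepsilon)$ is nonnegative. Therefore

$$\langle Ay_\varepsilon-f,\varphi Z(y_\varepsilon)\rangle\le\varepsilon\|Z\|_\infty\int_G|\nabla y_\varepsilon|^{q-1}|\nabla\varphi|=O(\varepsilon^{1/q}).$$

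Lemma 3 gives $y\in\widehat{\mathcal T}(u)$. The last assertion follows from Proposition 1. □

## 4 Stability results for problem (2.3)

### 4.1 Weak closedness and its converse

**Theorem 2** *Assume (H). Let $f_n\to f$ in $V'$, $\theta_n\to\theta$ uniformly, and $y_n\in\widehat{\mathcal S}(f_n,\theta_n)$. Then:*

1. *If $f$ is compatible, $(y_n)$ is bounded.*
2. *Every weak limit of a subsequence belongs to $\widehat{\mathcal S}(f,\theta)$.*
3. *If $C(p,\cdot)$ satisfies (M) for all $p\in\theta(\overline G)$, every such limit belongs to $\mathcal S(f,\theta)$.*

*Proof* Combine Proposition 1 with Lemmas 3 and 4. □

We turn to the converse, for a single constraint $C$.

**Definition 3** The set $D$ is *regular* if, for every $R$, there is $W\in C^1(\mathbb R^N;\mathbb R^N)$ such that $a+tW(a)\in\operatorname{int}D$ for all $a\in D_R$ and $0<t\le1$.

A convex $D$ is regular with $W=-\mathrm{id}$, since $\mathbb B_r\subset D$. A set that is locally the subgraph of a Lipschitz function is also regular: take a small multiple of a smooth inward transversal field.

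To cover arbitrary $D$ as well, we embed $C$ in the family

$$C(p,a)=C(a)+\min\{p,\operatorname{dist}(a,C(a))\}\,\mathbb B_1,\qquad p\in[0,1].\tag{4.1}$$

The function $a\mapsto\operatorname{dist}(a,C(a))$ is continuous, so this family satisfies (H). We have $C(0,\cdot)=C$, and $C(p,a)=C(a)$ for $a\in D$. Moreover, $D(p)=\{a:\operatorname{dist}(a,C(a))\le p\}$.

In Sect. 4.3 we construct a bounded domain $\Omega_*\subset\mathbb R^3$ with compact embedding $H^1(\Omega_*)\subset L^2(\Omega_*)$. It contains a cube, on one face of which we single out a set $\Sigma_*$ of positive area. We take $G\supset\overline{\Omega}_*$ and $A=-\Delta+I$, and we define

$$\langle f_{b,\xi},v\rangle=\int_{\Omega_*}b\cdot v+\int_{\Sigma_*}\xi\cdot v .$$

Testing with constants shows that, for the constant function $b\in D$,

$$b\in\mathcal S(f_{b,\xi},0)\ \Longrightarrow\ \xi\in\mathcal N(b).\tag{4.2}$$

The next theorem identifies the reactions $\xi$ that occur in the limit.

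**Theorem 3** *Let $C$ satisfy (H), and let $b\in D$ and $\xi\in\mathbb R^N$. On $\Omega_*$, and for the family (4.1), the following are equivalent.*

- (i) $\xi\in\widehat{\mathcal N}(b)$.
- (ii) *There are $p_k\to0$, $f_k\to f_{b,\xi}$ in $V'$ and $y_k\in\mathcal S(f_k,p_k)$ such that $y_k\rightharpoonup b$.*

*If $D$ is regular, one can take $p_k=0$ in (ii).*

*Remark 1* By Lemma 2 and Theorems 2 and 3, (M) is equivalent, for every $C$ satisfying (H), to closedness on all domains under perturbations of both the load and the constraint. Regularity of $D$ serves only to keep the constraint fixed.

### 4.2 From the relaxed cone to networks

A *network* is a finite connected bipartite graph without multiple edges, with a root $0$ and rational conductances $\gamma_e>0$. For an edge $e$, we denote by $e^-$ its end in the class of the root and by $e^+$ its other end. For families of vectors indexed by the nodes, put

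$$dv_e=v_{e^+}-v_{e^-},\qquad\mathcal E(v,w)=\sum_e\gamma_e\,dv_e\cdot dw_e,\qquad\mathcal E(v)=\mathcal E(v,v).$$

**Lemma 5** *Let $\xi\in\widehat{\mathcal N}(b)$ and $0<\varepsilon\le1$. Let $E$ be an open set containing $D$, or let $E=D$ with $D$ regular. There are a network, points $a_j\in E$, and vectors $\nu_j$ and $\xi'$ with the following properties:*

- *$a_0=b$, $|\xi'-\xi|\le\varepsilon$, and $[a_{e^-},a_{e^+}]\subset E$ for every edge;*
- *if $\nu_j\ne0$, then $a_j\in D$ and $\nu_j\in\mathcal N(a_j)$;*
- *$\mathcal E(a)\le M_0:=2|b|(|\xi|+1)+1$, and for all $v$,*

$$\Big|\mathcal E(a,v)+\sum_j\nu_j\cdot v_j-\xi'\cdot v_0\Big|\le\varepsilon\,\mathcal E(v)^{1/2}.\tag{4.3}$$

*Proof* Let $E_b$ be the set of points joined to $b$ by a polygonal path in $E$. Write $\mathbf 1_a$ for the function equal to $1$ at $a$ and to $0$ elsewhere. Every finitely supported map $g:E_b\to\mathbb R^N$ has finite representations

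$$g=\sum_eF_e(\mathbf 1_{a_e^+}-\mathbf 1_{a_e^-})+\sum_j\nu_j\mathbf 1_{a_j}+\zeta\mathbf 1_b,\tag{4.4}$$

where $F_e,\zeta\in\mathbb R^N$, $[a_e^-,a_e^+]\subset E_b$, $a_j\in D\cap E_b$ and $\nu_j\in\mathcal N(a_j)$. Put $\ell_e=a_e^+-a_e^-$. Let $\pi(g)$ be the infimum, over these representations, of the cost

$$|\zeta|+\sum_e\big(|F_e||\ell_e|-F_e\cdot\ell_e\big).$$

The function $\pi$ is finite, nonnegative and sublinear.

*Step 1: $\pi(\xi\mathbf 1_b)=0$.* Suppose not. The Hahn–Banach theorem gives a linear form $L\le\pi$ with $L(\xi\mathbf 1_b)>0$. Define $X:E_b\to\mathbb R^N$ by $L(F\mathbf 1_a)=-F\cdot X(a)$. Then $\xi\cdot X(b)<0$. Applying $L\le\pi$ to single terms of (4.4), we find

$$X(a)\cdot\nu\ge0\quad(\nu\in\mathcal N(a)),\qquad|a'-a-X(a')+X(a)|\le|a'-a|\quad([a,a']\subset E_b).$$

Extend $X$ by the identity on $E\setminus E_b$. A segment in $E$ lies either in $E_b$ or in its complement. Hence the first inequality holds on all of $D$, and $X$ is monotone and $2$-Lipschitz on every segment in $E$.

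Fix $R>|b|$. Take $W$ from Definition 3, or $W=0$ if $E$ is open. Let $M$ bound $|W|$ and $|W'|$ on $\mathbb B_R$. For $0<t\le1$, the set $(\mathrm{id}+tW)(D_R)$ is compact in $\operatorname{int}E$. Mollify $X$ near this set, at a sufficiently small scale not exceeding $t$. The result $X_t$ satisfies $X_t'\ge0$, $|X_t'|\le2$ and $|X_t-X|\le2t$ there.

Let $Y$ be a $C^1$ field equal to $X_t\circ(\mathrm{id}+tW)$ near $D_R$. Since $[a,a+tW(a)]\subset E$ for $a\in D_R$, we have

$$Y'\ge-2tMI,\qquad|Y-X|\le2t(1+M)\qquad\text{on }D_R .$$

By (2.1), $Y+\delta\,\mathrm{id}$ is admissible on $D_R$ for $\delta=2tM+2t(1+M)/r$. Lemma 2 gives $\xi\cdot(Y(b)+\delta b)\ge0$. Letting $t\to0$, we get $\xi\cdot X(b)\ge0$, a contradiction.

*Step 2: the network.* Choose a representation of $\xi\mathbf 1_b$ with cost less than $\varepsilon^2/2$, and put $\xi'=\xi-\zeta$. Its points and nondegenerate segments form a graph rooted at $b$. We make it connected by adding segments with $F_e=0$. Since

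$$\inf_{\gamma>0}\gamma^{-1}|F-\gamma\ell|^2=2(|F||\ell|-F\cdot\ell),$$

there are rational $\gamma_e>0$ such that

$$\sum_e\gamma_e^{-1}|F_e-\gamma_e\ell_e|^2\le\varepsilon^2 .$$

Insert a new node, with zero reaction, at the midpoint of each edge. Give both halves the vector $F_e$ and the conductance $2\gamma_e$. The last sum is unchanged, and the graph is now a network. When we reverse the orientation of an edge, we change the signs of $F_e$ and $\ell_e$.

By (4.4), $\sum_eF_e\cdot dv_e+\sum_j\nu_j\cdot v_j=\xi'\cdot v_0$ for all $v$. The Cauchy–Schwarz inequality gives (4.3). Finally, take $v=a$ in (4.3) and use (2.1). This gives $\mathcal E(a)\le|\xi'||b|+\mathcal E(a)^{1/2}$, hence $\mathcal E(a)\le M_0$. □

### 4.3 A domain that contains every network

Let $Q=(0,1)^2\times(-1,0)$, with top face $\Sigma$, and let $I_*=(1/4,3/4)$. To a network $\Gamma$ and a small $\rho>0$ with $1/\rho\in\mathbb N$, we associate a *cell* made of rooms and passages.

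For each node $j$ choose an open interval $I_j$, independent of $\rho$. The closures of these intervals are to be disjoint and contained in $I_*$.

- The room of the root is $Q$.
- The room of any other node $j$ in the class of the root is $I_j\times I_*\times(1,2)$.
- The room of a node $j$ in the other class is $I_*\times I_j\times(3,4)$.
- The passage of an edge $e$ is $\omega_e\times[3-L_e,3]$. Here $L_e=3$ if $e^-=0$, and $L_e=1$ otherwise. The set $\omega_e$ is an open square of area $\rho\gamma_eL_e$ whose closure lies in $I_{e^-}\times I_{e^+}$.

Each passage joins the two rooms of its edge and meets nothing else. Now scale the whole figure by $\rho$. Translate it horizontally so that the top of the root room is a square $S$ of the grid of mesh $\rho$ on $\Sigma$. Each passage then has cross-section $\rho^3\gamma_eL_e$ and length $\rho L_e$. We call the closed bases of the passages that start from $S$ the *feet* of the cell.

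Let $v$ be an $H^1$ function on the cell, and let $g$ be the $L^2$ norm of $\nabla v$ there. Let $v_0$ be the mean of $v$ on $S$, and let $v_j$ be its mean on room $j$ for $j\ne0$. Let $\tilde dv_e$ be the mean of $v$ on the top of passage $e$ minus its mean on the bottom.

**Lemma 6** *There is a constant $k_\Gamma$, independent of $\rho$ and $N$, such that*

$$\Big(\sum_e\gamma_e|\tilde dv_e|^2\Big)^{1/2}\le\rho^{-1}g,\qquad\Big(\sum_e\gamma_e|\tilde dv_e-dv_e|^2\Big)^{1/2}\le k_\Gamma\rho^{-3/4}g,\tag{4.5}$$

$$\|v\|_{L^2(\mathrm{cell}\setminus Q)}\le k_\Gamma\rho^{1/2}\big(\|v\|_{L^2(S)}+g\big).\tag{4.6}$$

*Proof* It suffices to treat scalar $v$. The first inequality follows by integrating $\partial_3v$ over each passage and applying the Cauchy–Schwarz inequality.

In dimension three, the trace and Poincaré inequalities bound the $L^4$ norm of $v-v_j$ on the boundary of room $j$ by a multiple of $g$. This estimate is invariant under scaling. The ends of the passages have area of order $\rho^3$, so Hölder's inequality gives the second inequality.

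Next, $|v_0|\le\rho^{-1}\|v\|_{L^2(S)}$. The mean of $v$ on a passage differs from its mean on either end by at most $\gamma_e^{-1/2}\rho^{-1}g$. By the preceding estimates and connectedness, the means of $v$ on all rooms and passages outside $Q$ are bounded by a multiple of $\rho^{-1}(\|v\|_{L^2(S)}+g)$. These sets are boxes of volume $O(\rho^3)$ and diameter $O(\rho)$. The Poincaré constant of a box is at most its diameter, and (4.6) follows. □

There are countably many networks. List them as $\Gamma_1,\Gamma_2,\dots$, each one infinitely often. *Generation $n$* consists of one cell of $\Gamma_n$, at scale $\rho_n$, on every grid square whose closure misses the feet of the earlier generations. Let $\Sigma_n$ be the union of these squares, and let $\Omega_n$ be the part of generation $n$ outside $Q$.

We choose $\rho_n$ inductively, so small that:

- $4\rho_n<\rho_{n-1}$ (with $\rho_0=1$) and $k_{\Gamma_n}\rho_n^{1/4}\le2^{-n}$;
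- the feet of generation $n$ have total area at most $2^{-n-1}$;
- $\Sigma_n$ covers the complement in $\Sigma$ of the earlier feet, up to an area $2^{-n}$.

This is possible because the new feet have total area $O(\rho_n)$, and the earlier feet are finitely many squares. Below the height $\rho_{n-1}$, the earlier sets $\Omega_l$ consist only of passages standing on their feet. Hence the sets $\Omega_n$ have disjoint closures. We put

$$\Omega_*=Q\cup\bigcup_n\Omega_n,\qquad\Sigma_*=\Sigma\setminus\{\text{all feet}\}.$$

The set $\Omega_*$ is bounded, open and connected. The area of $\Sigma_*$ is at least $1/2$, and the area of the symmetric difference $\Sigma_n\triangle\Sigma_*$ tends to $0$.

Sum the squares of (4.6) over the cells of one generation and use the trace inequality on $Q$. With an absolute constant $k_0$, this gives

$$\|v\|_{L^2(\Omega_n)}\le k_0\,2^{-n}\|v\|_{H^1(\Omega_*)}.\tag{4.7}$$

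Each set $Q\cup\Omega_1\cup\dots\cup\Omega_n$ is a finite union of boxes. Therefore (4.7) shows that $H^1(\Omega_*)$ is compactly embedded in $L^2(\Omega_*)$.

### 4.4 Proof of Theorem 3

Assume (ii). By Theorem 2, $b\in\widehat{\mathcal S}(f_{b,\xi},0)$. Taking $\varphi=1$ on $\Omega_*$ in (2.4), we get $\xi\cdot Z(b)\ge0$ for every test field over a neighbourhood of $0$. Lemma 1 then gives (i).

Assume (i). If $D$ is regular, put $p_k=0$ and $E=D$. Otherwise put $p_k=1/k$ and $E=\{a:\operatorname{dist}(a,C(a))<p_k\}$. Apply Lemma 5 with $\varepsilon=1/k$. The resulting network is $\Gamma_n$ for some $n\ge k$. Write $\rho=\rho_n$.

*The states.* In every cell of generation $n$, let $y_k=a_j$ on room $j$, and interpolate affinely in $x_3$ along the passages. Put $y_k=b$ elsewhere. The values of $y_k$ lie in $E\subset D(p_k)$.

We check that $y_k$ is Lipschitz for the Euclidean distance. This is clear on $Q\cup\Omega_n$, and $|y_k(x)-b|$ is bounded by a multiple of $x_3$ on $\Omega_n$. The only other points of $\Omega_n$ and of its complement that can be arbitrarily close are a point $x$ above a foot of generation $n$ and a point $x'\in\Omega_l$ with $l>n$. In that case $|x-x'|\ge\rho_l/4$ and $x_3'\le4\rho_l$, so $x_3\le17|x-x'|$. Thus $y_k$ has a Lipschitz extension to $\mathbb R^3$, and $y_k\in V$.

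Each cell contributes $\rho^2\mathcal E(a)$ to $\int|\nabla y_k|^2$, and there are at most $\rho^{-2}$ cells. Hence $\|\nabla y_k\|_{L^2}^2\le M_0$. By (4.6), $y_k\to b$ in $L^2$. So $y_k\rightharpoonup b$ in $V$.

*The loads.* Define

$$\langle\mu_k,v\rangle=\rho^2\sum_{\text{cells of generation }n}\ \sum_j\nu_j\cdot v_j,\qquad f_k=Ay_k+\mu_k .$$

Let $z\in K(y_k,p_k)$. If $\nu_j\ne0$, then $z$ takes its values in the closed convex set $C(a_j)$ on room $j$, and so does its trace. Hence $\nu_j\cdot(z_j-a_j)\le0$. This gives $\langle\mu_k,z-y_k\rangle\le0$, that is, $y_k\in\mathcal S(f_k,p_k)$.

It remains to find the limit of $f_k$. In one cell,

$$\int\nabla y_k\cdot\nabla v=\rho^2\sum_e\gamma_e\,da_e\cdot\tilde dv_e .$$

By (4.5) and the choice of $\rho_n$, this differs from $\rho^2\mathcal E(a,v)$ by at most $2^{-n}M_0^{1/2}\rho g$. Also $\mathcal E(v)^{1/2}\le2g/\rho$. Thus (4.3) gives

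$$\Big|\int\nabla y_k\cdot\nabla v+\rho^2\sum_j\nu_j\cdot v_j-\int_S\xi'\cdot v\Big|\le\Big(2^{-n}M_0^{1/2}+\frac2k\Big)\rho g .$$

The cells of one generation are disjoint, so the sum of the numbers $\rho g$ is at most $\|\nabla v\|_{L^2(\Omega_*)}$. Therefore

$$\Big|\langle f_k,v\rangle-\int_{\Omega_*}y_k\cdot v-\int_{\Sigma_n}\xi'\cdot v\Big|\le\Big(2^{-k}M_0^{1/2}+\frac2k\Big)\|v\|_V .$$

Since $y_k\to b$ in $L^2$, $\xi'\to\xi$ and the area of $\Sigma_n\triangle\Sigma_*$ tends to $0$, we conclude that $f_k\to f_{b,\xi}$ in $V'$. □

## 5 The optimal control problem

### 5.1 Existence of optimal controls

We make the following assumptions on the data.

- $U_{ad}\subset U$ is nonempty, closed and convex, and $Bu$ is compatible for every $u\in U_{ad}$.
- $J:V\times U\to\mathbb R$ is bounded below and weakly sequentially lower semicontinuous.
- Either $U_{ad}$ is bounded, or $J(y,u)\to\infty$ as $\|u\|\to\infty$, uniformly in $y$.

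Let $(\widehat{\mathcal P})$ be the problem obtained from $(\mathcal P)$ by replacing $\mathcal T$ with $\widehat{\mathcal T}$.

**Theorem 4** *Under (H) and these assumptions, $(\widehat{\mathcal P})$ has a solution. If every $C(p,\cdot)$ satisfies (M), the two problems coincide, and $(\mathcal P)$ has a solution.*

*Proof* By Theorem 1 there are feasible pairs. Let $(y_n,u_n)$ be a minimizing sequence. Along a subsequence, $u_n\rightharpoonup u\in U_{ad}$ and $Bu_n\to Bu$. By Proposition 1 and Lemma 4, we may also assume $y_n\rightharpoonup y$. Then $\Theta(y_n,u_n)\to\Theta(y,u)$ uniformly, and Theorem 2 gives $y\in\widehat{\mathcal T}(u)$. The pair $(y,u)$ is optimal by lower semicontinuity. The last assertion follows from Proposition 1. □

*Proof of the Main Theorem* By Theorems 2 and 4, (a) implies (b) and (c). Clearly (c) implies (d).

Suppose that (M) fails and that $D$ is regular. Lemma 2 gives $b\in D$ and $\xi\in\widehat{\mathcal N}(b)\setminus\mathcal N(b)$. Put $f=f_{b,\xi}$. Theorem 3 provides solutions $y_k\rightharpoonup b$ with loads $f_k\to f$. By (4.2), $b$ is not a solution for the load $f$. So (b) fails.

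Pass to a subsequence with $\|f_k-f\|\le4^{-k}$. Let $U=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and define

$$Be_0=f,\qquad Be_k=2^k(f_k-f),\qquad U_{ad}=\{u:\ (u,e_0)=1\}.$$

The operator $B$ is compact. The cost $J(y,u)=\|y-b\|_{L^2}^2+\|u\|^2$ is at least $1$ for $u\in U_{ad}$. It tends to $1$ along the feasible pairs $(y_k,e_0+2^{-k}e_k)$. It equals $1$ only at $(b,e_0)$, which is not feasible. So (d) fails. □

### 5.2 Examples

All the constraints below are assumed to satisfy (H). The following dual description is often easier to use than (M) itself.

**Lemma 7** *Let $\xi\in\widehat{\mathcal N}(b)$ and $R>|b|$. There are finite nonnegative measures $\sigma$ on $\{(a,h):a\in D_R,\ |h|=1\}$ and $\tau$ on $\{(a,\nu):a\in D_R,\ \nu\in\mathcal N(a),\ |\nu|=1\}$ such that*

$$\xi\cdot X(b)=\int X'(a)h\cdot h\,d\sigma+\int X(a)\cdot\nu\,d\tau\qquad\forall X\in C^1(\mathbb R^N;\mathbb R^N).\tag{5.1}$$

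*Proof* The graph of $\mathcal N$ is closed because $C$ is lower semicontinuous, so both sets are compact. The two integrands define a continuous function on their disjoint union. These functions form a linear space, which contains a strictly positive element, given by $X=\mathrm{id}$. By Lemma 2, $\xi\cdot X(b)$ is a well-defined positive linear form on this space. The M. Riesz extension theorem extends it to a positive form on all continuous functions, that is, to a measure. □

*Example 1 (Translated sets)* Let $C(a)=C_0+m(a)$, where $m$ is continuous and $\mathrm{id}-m$ is monotone. Then (M) holds.

Indeed, for $c_0\in C_0$, the field $X(a)=a-m(a)-c_0$ is continuous and monotone, and $X(a)\cdot\nu\ge0$ for $\nu\in\mathcal N(a)$. By (2.1), a sufficiently fine mollification of $X+\delta\,\mathrm{id}$ is admissible on $D_R$. Lemma 2 gives $\xi\cdot X(b)\ge0$ for every $\xi\in\widehat{\mathcal N}(b)$. Since $c_0$ is arbitrary, $\xi\in\mathcal N(b)$.

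No Lipschitz bound on $m$ and no invertibility of $\mathrm{id}-m$ are required. The case $C_0=(-\infty,0]^N$ gives the obstacle systems $y\le m(y)$.

*Example 2 (Oblique reactions on a convex set)* Suppose that $D$ is convex, with tangent cones $T_D(a)$, and that

$$\mathcal N(a)\cap T_D(a)=\{0\}\qquad\forall a\in D.\tag{5.2}$$

Then (M) holds. Condition (5.2) is an analogue of the completely-$\mathcal S$ condition for reflected Brownian motion [14]. Here $D$ may have arbitrary corners.

To prove this, start from (5.1) and define a vector measure on $D_R$ by

$$\int X\cdot d\mu=\int X(a)\cdot\nu\,d\tau-\xi\cdot X(b).$$

Let $\Pi_\varepsilon$ be a mollification of $\mathrm{id}-\operatorname{proj}_D$ at scale $\varepsilon^2$. For a smooth field $w$, put $X_\varepsilon(a)=\varepsilon^{-1}\Pi_\varepsilon(a+\varepsilon w(a))$. The matrix $M=\Pi_\varepsilon'(a+\varepsilon w(a))$ is symmetric and satisfies $0\le M\le I$. Therefore

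$$X_\varepsilon'h\cdot h\ge\varepsilon^{-1}|Mh|^2-|Mh|\,|w'h|\ge-\frac\varepsilon4|w'h|^2 .$$

For $a\in D$ we have $|X_\varepsilon(a)|\le|w(a)|+\varepsilon$. The directional derivative of $\operatorname{proj}_D$ at $a\in D$ is the projection onto $T_D(a)$ [16]. So $X_\varepsilon(a)\to n_a(w(a))$, where $n_a$ is the projection onto the normal cone of $D$ at $a$. Hence (5.1) gives

$$\int n_a(w(a))\cdot d\mu\le0 .$$

By density in $L^1(|\mu|)$, we may take $w=d\mu/d|\mu|$. Since $n_a(w)\cdot w=|n_a(w)|^2$, it follows that $w(a)\in T_D(a)$ for $|\mu|$-almost every $a$.

Away from $b$, disintegration of $\tau$ shows that $w(a)\in\mathcal N(a)$ almost everywhere. By (5.2), $\mu$ is concentrated at $b$. Constant fields in (5.1) give $\mu(D_R)=0$. Thus $\xi=\int_{\{a=b\}}\nu\,d\tau\in\mathcal N(b)$.

*Example 3 (Increasing obstacles without free loops)* Let $C(a)=\{c:c\le\phi(a)\}$, where $\phi$ is continuous and order preserving, with $\phi_i\ge r$. Assume that whenever $b\in D$, $\alpha\le b$ and $\alpha\ne b$, some index satisfies

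$$\alpha_i<\min\{b_i,\phi_i(\alpha)\}.\tag{5.3}$$

Then (M) holds. This covers the switching obstacles $\phi_i(a)=\min_{j\ne i}(k_{ij}+a_j^+)$ with $k_{ij}>0$: among the indices with $\alpha_i<b_i$, choose one that minimizes $\alpha_i$.

In (5.1) we have $\nu\ge0$, and $\nu_i>0$ implies $a_i=\phi_i(a)$. Put

$$\alpha_i=\inf\big(\{b_i\}\cup\{a_i:\ (a,\nu)\in\operatorname{supp}\tau,\ \nu_i>0\}\big),\qquad g(t)=\operatorname{dist}(t,[\alpha_i,b_i])^3 .$$

First take for $X$ the gradient of $a\mapsto g(a_i)$. The left side of (5.1) vanishes and both integrands are nonnegative. So $h_i=0$ for $\sigma$-almost every $(a,h)$ with $a_i\notin[\alpha_i,b_i]$. Next take $X(a)=g(a_i)a$. With (2.1), this gives $\int g(a_i)\,d\tau=0$.

Thus $\alpha\le a\le b$ on $\operatorname{supp}\tau$. As $\phi$ is order preserving, $\alpha_i\ge\min\{b_i,\phi_i(\alpha)\}$ for all $i$. By (5.3), $\alpha=b$. Constant fields now give $\xi=\int\nu\,d\tau\in\mathcal N(b)$.

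*Example 4 (One string)* Suppose that $[a,b]\subset D$ and $b-a\in\mathcal N(a)\setminus\mathcal N(b)$. Every admissible field satisfies $(b-a)\cdot X(b)\ge(b-a)\cdot X(a)\ge0$, so (M) fails. This happens for the increasing scalar obstacle $\phi(s)=\max\{1,2s-1\}$, with $a=1$ and $b=2$. Order preservation alone therefore cannot replace compactness.

In this situation closedness already fails for the Neumann operator $-\Delta+I$ on the unit cube, in any dimension $d\ge2$. The construction is that of Cioranescu and Murat [10]. Divide the cube into $n^d$ equal cubes, and place a small concentric cube in each. Let $w_n$ minimize the $H^1$ norm among the functions that are at least $1$ on the small cubes. Then $0\le w_n\le1$ and $\|w_n\|_{H^1}^2=\int w_n$.

Points have zero capacity, so the common size of the small cubes can be chosen to make this number equal to a given $t\in(0,1)$. By periodicity, $w_n\rightharpoonup t$. The functions $b+w_n(a-b)$ solve (2.3) with the constant load $b$. Their limit is a solution only if $b-a\in\mathcal N(b+t(a-b))$, which is false for small $t$.

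*Example 5 (A loop)* Condition (M) can fail even when $D$ is smooth and the reaction is normal to $\partial D$. Let $N=3$ and write $a=(\bar a,a_3)$. Let $\psi$ be smooth, convex and radial on $\mathbb R^2$, with $\psi(\bar a)=1+2|\bar a|$ for $|\bar a|\ge1$. Put

$$C(a)=\{c:\ c_3\le\psi(\bar a)+\nabla\psi(\bar a)\cdot(\bar c-\bar a)\}.$$

Since $\psi-\bar a\cdot\nabla\psi\ge1$ and $|\nabla\psi|\le2$, assumption (H) holds. The set $D$ is the subgraph of $\psi$, and $\mathcal N$ is its outer normal cone. So (5.2) holds, and the obstruction of Example 4 does not occur.

The conical part of $\partial D$ unrolls into a sector of angle $2\pi/\sqrt5<\pi$. A distant chord joining two identified points of its sides gives a geodesic loop $\gamma:[0,T]\to\partial D$, based at some point $b$. Convexity of $\psi$ gives $\gamma''\in\mathcal N(\gamma)$. For $\xi=\gamma'(T)-\gamma'(0)$ and every admissible $X$,

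$$\xi\cdot X(b)=\int_0^T\big(X'(\gamma)\gamma'\cdot\gamma'+X(\gamma)\cdot\gamma''\big)dt\ge0 .$$

The inequality is strict for $X=\mathrm{id}$. Thus $\xi$ is a nonzero tangent vector in $\widehat{\mathcal N}(b)$, and (M) fails. In particular, the convexity of $D$ cannot be dropped in Example 2.

## 6 Conclusion

For pointwise convex constraints satisfying (H) and symmetric diagonal elliptic operators, the compactness assumption of [1] can be replaced by the monotonicity condition (M). Coercivity can be replaced by compatibility of the load. When $D$ is regular, no weaker assumption on $C$ gives closedness or optimal controls on all domains. When (M) fails, relaxed states and relaxed optimal controls still exist for compatible loads. The cone $\widehat{\mathcal N}$ then describes exactly the limit reactions considered in Theorem 3.

We have not characterized closedness for one given operator on one given smooth domain, nor shown that every relaxed solution is a limit of solutions. Nonsymmetric or coupled principal parts, gradient constraints and noncompact nonlocal obstacles are also outside our results.
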